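# Learning Linearized Models from Nonlinear Systems under Initialization Errors: The Smallest Achievable Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The linearization of a noisy nonlinear system can be learned from $N$ short experiments at the rate $N^{-1/4}$ when initial conditions are set exactly. Xin, She, Dou, Chiu and Sundaram proved this, and conjectured that under random initialization errors the best possible accuracy is governed by the size of the error covariance $\Sigma$. We determine this accuracy for unobserved Gaussian errors with arbitrary covariance. Let $\tau_1^2\ge\tau_2^2\ge\cdots$ be the eigenvalues of $\Sigma$, let the Jacobian be $\beta$-Lipschitz, and let $L=\lceil\log N\rceil$. After a polynomial burn-in, the smallest worst-case error of any adaptive algorithm is

$$\beta\Big[\frac1{\sqrt L}\sum_{i\le L}\tau_i+\Big(\sum_{i>L}\tau_i^2\Big)^{1/2}\Big]$$

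up to universal constants, which do not depend on the dimension. The lower bound uses a periodic nonlinearity built from a secret sharing scheme, and an explicit non-adaptive algorithm attains it. We also treat errors that are recorded. In both settings, the rate $N^{-1/4}$ survives if and only if $\operatorname{tr}\Sigma=\mathcal O(N^{-1/2})$.

## 1 Introduction

Controllers for nonlinear plants are often designed from a linear model around an operating point, so it is useful to know how much data such a model requires. Finite sample guarantees are well developed when the plant itself is linear, both for repeated experiments [3] and for a single trajectory [4]. For a nonlinear plant, the data must also stay close to the operating point. The precision of the hardware then becomes part of the statistical problem.

Our starting point is the work of Xin et al. [1], which extends [2]. They learn the linearization from $N$ one-step experiments with error $\mathcal O(N^{-1/4})$, using initial conditions placed exactly at distance of order $N^{-1/4}$ from the origin. In [1, Section 5.1] they perturb the initial conditions by Gaussian noise and observe little change numerically. They conjecture that the size of the perturbation covariance nevertheless limits the attainable accuracy, and leave the analysis open. Lower bounds for derivative estimation and derivative-free optimization with exact queries [5, 6] do not address this effect.

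The closest earlier results come from nonparametric statistics. An unobserved perturbation of a chosen design point is known as a Berkson error. Delaigle, Hall and Qiu [8] estimate a regression function under such errors by deconvolution. Meister [9] treats normal errors with a bounded design, and Holzmann and Meister [10] treat several variables with ordinary smooth errors. Gaussian deconvolution is well known to give logarithmic rates [11]. For Wasserstein deconvolution, Dedecker and Michel [12] show that the rate in $N$ is the same whether the Gaussian noise acts in one direction or in all.

These results fix the dimension and the error law, and absorb both into constants. They lead one to expect a logarithmic rate here, and we do not claim that phenomenon as new. The conjecture in [1] concerns the dependence on $\Sigma$, which those constants conceal. To our knowledge, this dependence has not been determined before, either for system identification or for Berkson regression.

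The paper makes the following contributions.

- For unobserved Gaussian errors, we prove a lower bound for all adaptive algorithms, every covariance and every feasible region, near any given linear system. We give an algorithm that matches it up to universal constants. The optimal error stays at $\beta\sqrt{\operatorname{tr}\Sigma}$ until $N$ is exponential in the effective rank of $\Sigma$, and is eventually $\beta\operatorname{tr}(\Sigma^{1/2})/\sqrt{\log N}$.
- For recorded errors, we characterize the sample complexity by a small-ball probability, up to a polynomial factor in the dimension. We deduce the precision needed to keep the rate of [1]. We also give a non-Gaussian example in which the error never tends to zero.

Section 2 fixes notation, and Section 3 describes the problem and the algorithms. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the appendix.

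## 2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A'$ for the transpose, and $e_i$ for a standard basis vector. The Jacobian of $f$ is $Df$. We set $[k]=\{1,\dots,k\}$, and $\mathbb F_2$ is the field with two elements. Logarithms are natural. The letters $c,C$ denote positive universal constants, which may change between occurrences. The Hermite polynomials $H_0,H_1,\dots$ are orthonormal for the standard normal law.

## 3 Problem Formulation and System Identification Algorithm

Consider the system

$$x_{k+1}=f(z_k)+w_k,\qquad z_k=[x_k'\ \ u_k']'\in\mathbb R^d,\qquad d=n+p,$$

with state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^p$, where $n,p\ge1$. The goal is to learn $\Theta=[A\ \ B]=Df(0)$.

**Assumption 1.** The map $f$ is twice continuously differentiable, $f(0)=0$, $\|Df(0)\|\le M$, and $\|Df(z)-Df(\tilde z)\|\le\beta\|z-\tilde z\|$ for all $z,\tilde z$. We call this class $\mathcal F(\beta,M)$.

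Such maps satisfy $\|f(z)-\Theta z\|\le\frac\beta2\|z\|^2$. They therefore satisfy the remainder assumption of [1], and our lower bounds apply to the class considered there.

In experiment $t\in[N]$, the algorithm chooses a command $\zeta^t$ in a feasible region $S\subseteq\mathbb R^d$. The choice may be randomized and may depend on all earlier observations. The experiment produces

$$z_0^t=\zeta^t+\xi^t,\qquad x_1^t=f(z_0^t)+w_0^t .$$

**Assumption 2.** The vectors $\xi^t\sim\mathcal N(0,\Sigma)$ and $w_0^t\sim\mathcal N(0,\sigma_w^2I_n)$ are independent of each other, of $\zeta^t$ and of the past. The parameters $\Sigma\ne0$ and $\sigma_w>0$ are known.

The initialization errors are *hidden* if the algorithm observes only $x_1^t$. They are *recorded* if it also observes $z_0^t$. The conjecture in [1] can be read in either way, and we treat both.

**Definition 1.** The *smallest achievable error* $\mathcal E_N$ is the infimum of all $\varepsilon$ for which some algorithm satisfies $P(\|\hat\Theta-\Theta\|>\varepsilon)\le1/4$ for every $f\in\mathcal F(\beta,M)$.

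Rotating the argument of $f$ changes none of the norms above. We therefore take $\Sigma=\operatorname{diag}(\tau_1^2,\dots,\tau_d^2)$ with $\tau_1\ge\dots\ge\tau_d\ge0$, and put $\tau_i=0$ for $i>d$. For integers $L\ge1$, define

$$\rho=\sqrt{\operatorname{tr}\Sigma},\qquad K_L=\frac1{\sqrt L}\sum_{i\le L}\tau_i+\Big(\sum_{i>L}\tau_i^2\Big)^{1/2}.$$

Up to normalization, $K_L$ is Holmstedt's expression for interpolation between the $\ell_1$ and $\ell_2$ norms [13].

Our method for hidden errors has two parameters, a radius $q>0$ and an integer $L\ge1$. Set

$$s_i^2=2\tau_i^2+q^2/d,\qquad \alpha_i=\sqrt{1-\tau_i^2/s_i^2}\ \ge\ 1/\sqrt2 .$$

Let $k_i=\lfloor L\tau_i/\sum_{j\le L}\tau_j\rfloor$ for $i\le L$, and $k_i=0$ for $i>L$. Let $P_k$ be the polynomial $\sum_{j=0}^k(k+1-j)H_{2j}(0)H_{2j}$, scaled to have unit second moment under the standard normal law. For $y\in\mathbb R^d$, define

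$$Q(y)=\prod_{i=1}^dP_{k_i}(y_i),\qquad V_j(y)=y_jQ(y)^2-\partial_j\big(Q(y)^2\big).$$

Obtain $U_j$ from $V_j$ by dividing the coefficient of each Hermite product $\prod_iH_{m_i}(y_i)$ by $\prod_i\alpha_i^{m_i}$.

**Algorithm 1 (Data Acquisition).** For $t=1,\dots,N$:

1. Draw $v^t\sim\mathcal N(0,I_d)$.
2. Issue the command with coordinates $\zeta^t_i=\alpha_is_iv_i^t$, and collect $x_1^t$.

**Algorithm 2 (System Identification).** Output the matrix $\hat\Theta$ whose $j$-th column is

$$\frac1{Ns_j}\sum_{t=1}^NU_j(v^t)\,x_1^t .$$

**Remark 1.** The estimator averages $Df$ against the weight $Q^2$, which concentrates the random initial condition near the origin. The degrees $k_i$ spend most of this effort on the least precise directions. Passing from $V_j$ to $U_j$ undoes the smoothing caused by the hidden error. Each $U_j$ is a product of univariate polynomials, so it can be evaluated in time polynomial in $d$ and $L$.

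## 4 Theoretical Analysis

Section 4.1 states four lemmas, and Section 4.2 derives the main results from them.

### 4.1 Intermediate results

We begin with some properties of $K_L$.

**Lemma 1.** Let $\lambda_L>0$ be the unique solution of $\sum_i\min\{\tau_i/\lambda,\ \tau_i^2/\lambda^2\}=L$. Then:

(a) $\rho/\sqrt L\le K_L\le\sqrt2\,\rho$, and $K_L\ge\rho$ if $L\le\rho^2/\tau_1^2$.

(b) $\sqrt L\,\lambda_L\le K_L\le3\sqrt L\,\lambda_L$.

(c) If $L\le\tilde L$, then $K_{\tilde L}/3\le K_L\le3\sqrt{\tilde L/L}\,K_{\tilde L}$.

The next lemma is the combinatorial part of the lower bound. Its constant does not depend on $d$ or on the weights.

**Lemma 2.** Let $\mu_1,\dots,\mu_d>0$ sum to one, and write $\mu(I)=\sum_{i\in I}\mu_i$. There is an affine subspace $\mathcal A\subseteq\mathbb F_2^d$ such that:

(a) every $x\in\mathcal A$ satisfies $\mu(\operatorname{supp}x)\ge1/400$;

(b) for every $I\subseteq[d]$ with $\mu(I)<1/400$, some $x\in\mathcal A$ vanishes on $I$.

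In cryptographic terms, this is a weighted ramp secret sharing scheme with one-bit shares; see [16] for other weighted ramp schemes. Our proof combines two known ideas. One is the scheme of Komargodski, Naor and Yogev [14], in which party $j$ receives $2^{j-1}$ bits. The other is secret sharing from random linear codes [15].

Lemma 2 yields a function that has a large slope at the origin, but whose sign is almost undetectable from any command.

**Lemma 3.** For each integer $L\ge1$, there are a smooth function $g:\mathbb R^d\to\mathbb R$ and a number $\epsilon\le e^{-3L}$ such that:

(a) $g(0)=0$ and $cK_L\le\|\nabla g(0)\|\le\rho$, while $|g|\le\rho^2/2$ and $\|\nabla^2g\|\le1$ everywhere;

(b) for every $\zeta\in\mathbb R^d$ and $\xi\sim\mathcal N(0,\Sigma)$, the law of $g(\zeta+\xi)$ is a mixture that gives weight $1-\epsilon$ to a law symmetric about zero.

The proof uses the near-uniformity of a Gaussian modulo a fine lattice, as in [17], and the regularization of Lasry and Lions [18]. The last lemma controls the weights in Algorithm 2.

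**Lemma 4.** Let $v$ and $z=\zeta+\xi$ come from one experiment of Algorithm 1, and put $y_i=z_i/s_i$. Then $y\sim\mathcal N(0,I_d)$, $\mathbb E\,Q(y)^2=1$, and

$$\mathbb E\big[\|z\|^2Q(y)^2\big]\le6K_L^2+3q^2,\qquad \mathbb E[U_j(v)\mid z]=V_j(y),\qquad \big(\mathbb E\,U_j(v)^4\big)^{1/4}\le e^{8L}.$$

### 4.2 Main Results

Our first result is the lower bound. It holds near any nominal linear system $\Theta_0$.

**Theorem 1.** Suppose that the errors are hidden. Fix any $S$, $N\ge1$, $\beta>0$ and $\Theta_0\in\mathbb R^{n\times d}$. Set

$$\gamma=1+\frac{2\|\Theta_0\Sigma\Theta_0'\|}{\sigma_w^2},\qquad \nu=N\min\Big\{1,\frac{\beta^2\rho^4}{\sigma_w^2}\Big\},\qquad L=\lceil\log(2+\nu)\rceil .$$

There are two systems $f_\pm(z)=\Theta_0z\pm\beta g(z)e_1$ in $\mathcal F(\beta,\|\Theta_0\|+\beta\rho)$ such that every algorithm, on at least one of them, satisfies

$$P\Big(\|\hat\Theta-\Theta\|\ge c\,\beta K_L/\sqrt\gamma\Big)\ge\frac13 .$$

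*Proof.* Take $g$ and $\epsilon$ from Lemma 3, applied to the covariance $\Sigma/\gamma$. The two linearizations are then at least $2c\beta K_L/\sqrt\gamma$ apart.

Consider one experiment with command $\zeta$. Split the process noise as $w=w_a+w_b$, with independent summands of covariance $\frac12\sigma_w^2I_n$. We give the algorithm both vectors

$$\eta=\Theta_0\xi+w_a,\qquad \chi=\pm\beta g(\zeta+\xi)e_1+w_b .$$

This can only help it, since $x_1=\Theta_0\zeta+\eta+\chi$.

The law of $\eta$ does not depend on the sign. Given $\eta$, the vector $\xi$ is Gaussian with covariance

$$\Sigma^{1/2}\big(I_d+2\sigma_w^{-2}\Sigma^{1/2}\Theta_0'\Theta_0\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}\succeq\Sigma/\gamma .$$

Conditionally, $\xi$ is therefore the sum of an $\mathcal N(0,\Sigma/\gamma)$ vector and an independent shift. Lemma 3(b) holds for every shift. Hence the two conditional laws of $\chi$ have the form $(1-\epsilon)\mathsf P+\epsilon\mathsf T_\pm$, with a common law $\mathsf P$. Here $\mathsf T_\pm$ is the law of $\pm\beta Ye_1+w_b$, for some $Y$ independent of $w_b$ with $|Y|\le\rho^2/2$.

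The total variation distance between these laws is at most $\epsilon$. By joint convexity, their Kullback–Leibler divergence is at most $\epsilon\beta^2\rho^4/\sigma_w^2$. Since $\epsilon\le e^{-3L}\le e^{-2}/\nu$, one of the two bounds is at most $e^{-2}/N$. The two-point bound in Lemma 5 completes the proof. ∎

The next theorem bounds the error of our method.

**Theorem 2.** Suppose that $S=\mathbb R^d$ and $f\in\mathcal F(\beta,M)$. Put $\rho_q=\sqrt{2\rho^2+q^2}$ and $\bar\sigma=\sigma_w\sqrt n+M\rho_q+\beta\rho_q^2$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithms 1 and 2 give

$$\|\hat\Theta-\Theta\|\le\underbrace{3\beta K_L}_{\text{initialization}}+\underbrace{2\beta q}_{\text{nonlinearity}}+\underbrace{\frac{2e^{8L}d\,\bar\sigma}{q\sqrt{N\delta}}}_{\text{noise}} .$$

*Proof.* By Lemma 4 and Gaussian integration by parts, the $j$-th column of $\mathbb E\hat\Theta$ is

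$$s_j^{-1}\,\mathbb E[f(z)V_j(y)]=\mathbb E[\partial_jf(z)\,Q(y)^2].$$

Since $\mathbb EQ^2=1$, the Cauchy–Schwarz inequality gives

$$\|\mathbb E\hat\Theta-\Theta\|\le\beta\,\mathbb E[\|z\|Q^2]\le\beta\sqrt{6K_L^2+3q^2}\le3\beta K_L+2\beta q .$$

Next, $\|x_1\|\le\|w\|+M\|z\|+\frac\beta2\|z\|^2$ and $\mathbb E\|z\|^2=\rho_q^2$. Lemma 6(c) thus gives $(\mathbb E\|x_1\|^4)^{1/4}\le2\bar\sigma$. Using Cauchy–Schwarz, Lemma 4 and $s_j^{-2}\le d/q^2$, we obtain

$$\mathbb E\|\hat\Theta-\mathbb E\hat\Theta\|_F^2\le\frac1N\sum_js_j^{-2}\,\mathbb E\big[U_j(v)^2\|x_1\|^2\big]\le\frac{4e^{16L}d^2\bar\sigma^2}{Nq^2}.$$

The claim follows from Markov's inequality. ∎

Together, the two theorems determine the smallest achievable error.

**Theorem 3.** Suppose that the errors are hidden and $M\ge\beta\rho$. Let

$$N_0=\Big(\frac{d(\sigma_w\sqrt n+M\rho)}{\beta\rho^2}\Big)^2 .$$

If $N\ge N_0^2$ and $S$ contains the Euclidean ball of radius $5\rho\sqrt{\log N}$ about the origin, then

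$$c\,\beta K_{\lceil\log N\rceil}\ \le\ \mathcal E_N\ \le\ C\,\beta K_{\lceil\log N\rceil}.$$

*Proof.* Note that $N_0\ge d^2\ge4$, so $N\ge16$. For the lower bound, apply Theorem 1 with $\Theta_0=0$. Its value of $L$ is at most $2\lceil\log N\rceil$, so Lemma 1(c) gives the claim.

For the upper bound, take $L=\lceil(\log N)/36\rceil$, $q=K_L$ and $\delta=1/8$. The command covariance has trace $\rho^2+q^2\le3\rho^2$. By Lemma 6(c), with probability at least $7/8$, all commands have norm at most

$$\sqrt3\rho\big(1+\sqrt{2\log(8N)}\big)\le5\rho\sqrt{\log N}.$$

If a command falls outside $S$, the algorithm stops and outputs zero.

Since $\rho_q\le2\rho$, we have $\bar\sigma\le6(\sigma_w\sqrt n+M\rho)$. Using $\rho^2\le LK_L^2$, the noise term in Theorem 2 is at most

$$C\beta K_L\cdot Le^{8L}\sqrt{N_0/N}.$$

Here $Le^{8L}\le e^{9L}\le e^9N^{1/4}$ and $\sqrt{N_0/N}\le N^{-1/4}$. The error is therefore at most $C\beta K_L$ with probability at least $3/4$. Finally, $K_L\le18K_{\lceil\log N\rceil}$ by Lemma 1(c). ∎

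**Remark 2.** We discuss what these bounds say about the conjecture of [1].

**An initial plateau:** If $\lceil\log N\rceil\le\operatorname{tr}\Sigma/\|\Sigma\|$, Lemma 1(a) shows that the error is of order $\beta\sqrt{\operatorname{tr}\Sigma}$. This acts as an error floor until the number of experiments is exponential in the effective rank of $\Sigma$.

**The eventual rate:** If $\log N\ge\operatorname{rank}\Sigma$, the error is of order $\beta\operatorname{tr}(\Sigma^{1/2})/\sqrt{\log N}$. The relevant measure of size thus moves from the Frobenius norm of $\Sigma^{1/2}$ to its nuclear norm as data accumulate.

**The role of the code:** A nonlinearity with one fast sinusoid per coordinate gives a lower bound of order $\beta\rho/\sqrt L$. This can be too small by a factor of order $\sqrt{\min\{d,L\}}$, because each coordinate must hide the sign on its own. With Lemma 2, the sign can be revealed only when coordinates carrying a fixed fraction of the total weight leak information in the same experiment. This permits longer periods, and hence a larger slope.

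We now turn to recorded errors, for which a classical localization argument suffices. Write $F(h)=P(\|\xi\|\le h)$.

**Proposition 1.** Suppose that the errors are recorded, and fix $h>0$.

(a) Suppose that $N\beta^2h^4F(h)\le\sigma_w^2$. For every $S$ and $\Theta_0$, there are two systems $\Theta_0z\pm\beta g(z)e_1$ in $\mathcal F(\beta,\|\Theta_0\|+\beta h/10)$ such that every algorithm, on one of them, has error at least $\beta h/10$ with probability at least $1/3$.

(b) If $S=\mathbb R^d$, there is an algorithm such that, for every $f\in\mathcal F(\beta,M)$, with probability at least $1-\delta$,

$$\|\hat\Theta-\Theta\|\le4\beta h+\frac{14d\,(\sigma_w\sqrt n+4Mh+8\beta h^2)}{h\sqrt{N\delta F(h)}} .$$

*Proof.* (a) Let $g(z)=\frac h{10}(e_1'z)(1-\|z\|^2/h^2)_+^3$. Then $\|\nabla g(0)\|=h/10$ and $|g|\le h^2/10$. For $s=\|z\|/h\le1$, differentiation gives $\|\nabla^2g\|\le s(1-s^2)(18+6s^2)/10\le1$. By Lemma 6(d), the divergence of one experiment is

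$$2\beta^2\sigma_w^{-2}\,\mathbb E\,g(\zeta+\xi)^2\le\beta^2h^4F(h)/(50\sigma_w^2).$$

Now apply Lemma 5.

(b) Draw independent commands from $\mathcal N(0,h^2I_d/d)$, so that $z$ has covariance $\Gamma=\Sigma+h^2I_d/d$. Let $\omega(z)=(1-\|z\|^2/(16h^2))_+^2$ and $\bar\omega=\mathbb E\omega(z)$. Since $P(\|\zeta\|\le2h)\ge3/4$, we have $\bar\omega\ge\frac34(\frac7{16})^2F(h)\ge F(h)/7$. Set

$$\hat\Theta=\frac1{N\bar\omega}\sum_tx_1^t\big(\omega(z_0^t)\Gamma^{-1}z_0^t-\nabla\omega(z_0^t)\big)'.$$

Integration by parts gives $\mathbb E\hat\Theta=\mathbb E[\omega\,Df]/\bar\omega$, which is within $4\beta h$ of $\Theta$. The vector in parentheses has norm at most $5d\sqrt\omega/h$. Hence

$$\mathbb E\|\hat\Theta-\mathbb E\hat\Theta\|_F^2\le\frac{25d^2(\sigma_w\sqrt n+4Mh+8\beta h^2)^2}{h^2N\bar\omega},$$

and Markov's inequality gives the claim. ∎

For fixed $\Sigma$ of rank $r$, the probability $F(h)$ has order $h^r$ as $h\to0$. The optimal rate with recorded errors is then $N^{-1/(4+r)}$. This is Stone's rate for a passive design in $r$ variables [7], so adaptive commands do not improve the exponent.

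**Corollary 1.** Fix $n,p,\beta,M,\sigma_w$ and a neighborhood $S$ of the origin. Let $\Sigma=\Sigma_N$ have bounded trace. With either hidden or recorded errors, $\mathcal E_N=\mathcal O(N^{-1/4})$ if and only if $\operatorname{tr}\Sigma_N=\mathcal O(N^{-1/2})$.

*Proof.* For sufficiency, use Theorem 2 with $L=1$, $q=N^{-1/4}$ and $\delta=1/8$. All commands lie in $S$ with probability tending to one.

For necessity, it is enough to treat recorded errors. Since $F(h)\le h/\tau_1$, Proposition 1(a) applies with $\Theta_0=0$ and $h=(\sigma_w^2\tau_1/(N\beta^2))^{1/5}$. For large $N$, it gives $\mathcal E_N\ge\beta h/10$. This forces $\tau_1=\mathcal O(N^{-1/4})$. ∎

For other error laws, the plateau can last forever.

**Proposition 2.** Suppose instead that the errors are hidden and have independent coordinates, uniform on $[-\ell_i,\ell_i]$ with $\ell_i>0$. If $M\ge\beta\rho$, then $\mathcal E_N\ge\frac{\sqrt3}\pi\beta\rho$ for every $N$.

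*Proof.* Take $f_\pm(z)=\pm\beta e_1\sum_i(\ell_i/\pi)^2\sin(\pi z_i/\ell_i)$. For every command, the phases $\pi z_i/\ell_i$ are independent and uniform modulo $2\pi$. The two systems therefore produce identically distributed data. Their linearizations are $2\beta\|\ell\|/\pi$ apart, and $\|\ell\|^2=3\rho^2$. Apply Lemma 5. ∎

## 5 Examples

The following examples evaluate the bounds analytically.

### 5.1 The pendulum setting

The perturbation experiment in [1] uses $\Sigma=0.1^2I_3$, $\sigma_w^2=0.25$, and a pendulum whose linearization satisfies $\|\Theta_0\|_F^2<3$. Thus $\gamma<1.24$ in Theorem 1. Over systems near this linearization, with unrestricted commands, the optimal rate is $(\log N)^{-1/2}$ for hidden errors and $N^{-1/7}$ for recorded errors. These worst-case rates are compatible with the robustness observed in [1] for one fixed system.

### 5.2 Isotropic and decaying spectra

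For $\Sigma=\tau^2I_d$, Theorem 3 gives an error of order

$$\frac{\beta\tau d}{\sqrt{d+\log N}} .$$

A rank-one covariance with the same trace gives $\beta\tau\sqrt{d/\log N}$, which is eventually smaller by a factor $\sqrt d$.

Now let $\tau_i=\tau i^{-a}$ and $2\le L\le d/2$. Up to constants depending on $a$, the quantity $K_L$ is $\tau L^{1/2-a}$ for $1/2<a<1$, is $\tau(\log L)/\sqrt L$ for $a=1$, and is $\tau/\sqrt L$ for $a>1$.

### 5.3 Actuator errors

Suppose that the state is measured exactly, but every applied input carries a fresh hidden Gaussian error with covariance $\Sigma_u$. Each time step is then an adaptively chosen experiment with $\Sigma=\operatorname{diag}(0,\Sigma_u)$. Theorem 1 therefore applies to trajectories of any length, under any feedback law and with exact state resets, with $N$ counting time steps.

## 6 Conclusion

We determined how the covariance of hidden Gaussian initialization errors limits the learning of a linearized model. The answer holds for every spectrum, with constants independent of the dimension. We also found the hardware precision needed to retain the rate $N^{-1/4}$.

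Our universal constants are far apart and have not been optimized. The matching upper bound uses a known covariance, a polynomial burn-in, and a feasible region of radius $5\rho\sqrt{\log N}$. The optimal error for smaller regions remains open.

## 7 Appendix

### 7.1 Auxiliary Results

**Lemma 5** (two-point bound; see [19, Chapter 2]). Suppose that two systems have linearizations at least $2\varepsilon$ apart. Suppose also that, for every command, the laws of one experiment have total variation distance at most $a$ and Kullback–Leibler divergence at most $b$. Then every algorithm, on one of the systems, has error at least $\varepsilon$ with probability at least

$$\tfrac12\Big(1-\min\big\{Na,\sqrt{Nb/2}\big\}\Big).$$

Adaptivity is covered by coupling one experiment at a time for the first term, and by the chain rule and Pinsker's inequality for the second.

**Lemma 6** (standard Gaussian facts).

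(a) We have $yH_m=\sqrt{m+1}\,H_{m+1}+\sqrt m\,H_{m-1}$ and $(y-\partial_y)H_m=\sqrt{m+1}\,H_{m+1}$. If $v,y$ are jointly Gaussian standard normal variables with correlation $\alpha$, then $\mathbb E[H_m(v)\mid y]=\alpha^mH_m(y)$ [20].

(b) A polynomial $P$ of degree at most $m$ in Gaussian variables satisfies $\|P\|_4\le3^{m/2}\|P\|_2$, where $\|P\|_k=(\mathbb E|P|^k)^{1/k}$ [20, Chapter 5].

(c) If $X$ is a centered Gaussian vector with $\mathbb E\|X\|^2=s^2$, then $\mathbb E\|X\|^4\le3s^4$, $\mathbb E\|X\|^8\le105s^8$, and $P(\|X\|>s(1+\sqrt{2u}))\le e^{-u}$ for $u>0$.

(d) For such $X$, $P(\|\zeta+X\|\le h)\le P(\|X\|\le h)$ for all $\zeta$ and $h$ [21].

### 7.2 Proof of Lemma 1

Write $K_L=a+b$, where $a=L^{-1/2}\sum_{i\le L}\tau_i$ and $b^2=\sum_{i>L}\tau_i^2$. Put $b_0^2=\sum_{i\le L}\tau_i^2$, so that $b_0^2+b^2=\rho^2$.

(a) The first two bounds follow from $b_0/\sqrt L\le a\le b_0$. If $\tau_1\sqrt L\le\rho$, then $a\ge b_0^2/(\tau_1\sqrt L)\ge b_0^2/\rho$. Also $b\ge b^2/\rho$, so $K_L\ge\rho$.

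(b) The sum defining $\lambda=\lambda_L$ decreases continuously and strictly from $\infty$ to $0$, so $\lambda$ is well defined. Let $a_i$ denote its terms. We have $\tau_i\le\lambda(1+a_i)$, which gives $a\le2\sqrt L\lambda$. At most $L$ indices satisfy $\tau_i\ge\lambda$, since each contributes at least one to the sum. Hence $\tau_i^2=\lambda^2a_i$ for $i>L$, and $b\le\sqrt L\lambda$.

Conversely, $x=\sqrt L\lambda$ satisfies $x^2=\sum_i\min\{\lambda\tau_i,\tau_i^2\}\le xa+b^2$. This implies $x\le a+b$.

(c) Since $\lambda_L$ decreases in $L$, the quantity $L\lambda_L^2=\sum_i\min\{\lambda_L\tau_i,\tau_i^2\}$ is nonincreasing. The quantity $L\lambda_L=\sum_i\min\{\tau_i,\tau_i^2/\lambda_L\}$ is nondecreasing. Combine these facts with (b). ∎

### 7.3 Proof of Lemma 2

If some $\mu_i\ge1/64$, take $\mathcal A=\{e_i\}$. We may therefore assume that all weights are below $1/64$.

**Step 1: grouping.** For $j\ge1$, let

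$$\mathcal G_j=\{i:\ 4^{-j}/64\le\mu_i<4^{1-j}/64\},\qquad m_j=|\mathcal G_j| .$$

Discard each group with $m_j<2^{j+3}$. The discarded weight is at most $\sum_{j\ge1}2^{j+3}4^{1-j}/64=1/2$. Renumber the remaining groups as $1,\dots,J$, keeping their order. They still satisfy $m_j\ge2^{j+3}$.

Weights within a group differ by a factor less than four. Consequently,

$$I\subseteq\mathcal G_j,\quad |I|>m_j/25\quad\Longrightarrow\quad\mu(I)\ge\mu(\mathcal G_j)/100. \tag{1}$$

Call $T\subseteq[J]$ *heavy* if $\sum_{j\in T}\mu(\mathcal G_j)\ge1/4$. If a set is not heavy, its complement is heavy.

**Step 2: a code across the groups.** Let $E_j=\mathbb F_2^{2^{j-1}}$, with coordinates indexed by the subsets of $[j-1]$. For $T\subseteq[J]$, define $y^T\in E_1\times\dots\times E_J$ as follows. Its $j$-th block is the basis vector indexed by $T\cap[j-1]$ if $j\in T$, and is zero otherwise. Let $\mathcal Y$ be the affine hull of $\{y^T:T\text{ heavy}\}$.

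We claim that $\{j:y_j\ne0\}$ is heavy for every $y\in\mathcal Y$. Write $y=\sum_{T\in\mathcal T}y^T$, where $\mathcal T$ is a family of heavy sets of odd cardinality. Construct a set $T^*$ by deciding the indices $j=1,\dots,J$ in order. At step $j$, choose so that an odd number of members of $\mathcal T$ agree with $T^*$ on $[j]$. This is possible because one of two parts of an odd family is odd.

At the end, $T^*\in\mathcal T$, so $T^*$ is heavy. For $j\in T^*$, the coordinate of $y_j$ indexed by $T^*\cap[j-1]$ is the parity of the number of members agreeing with $T^*$ on $[j]$. It therefore equals one, which proves the claim.

**Step 3: a code within each group.** Fix $j$, and write $m=m_j\ge16$, $k=2^{j-1}\le m/16$ and $r=\lceil m/3\rceil$. Choose $\Phi_j\in\mathbb F_2^{r\times m}$ and $\Pi_j\in\mathbb F_2^{k\times m}$ independently and uniformly.

Call a vector *sparse* if it has at most $m/25$ nonzero entries. There are at most $2^{m/4}$ sparse vectors, because the binary entropy of $1/25$ is less than $1/4$. Union bounds give the following.

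- A nonzero sparse vector lies in $\ker\Phi_j$ with probability at most $2^{m/4-r}\le2^{-m/12}<1/2$.
- A nontrivial combination of the $r+k$ rows of $\Phi_j$ and $\Pi_j$ is sparse with probability at most $2^{r+k+m/4-m}\le2^{1-17m/48}<1/2$.

Fix matrices for which neither event occurs. The $r+k$ rows then remain independent after deleting any set of at most $m/25$ columns. Hence, for every $y_j\in E_j$, the equations

$$\Phi_jx=0,\qquad\Pi_jx=y_j \tag{2}$$

have a solution that vanishes on any prescribed set of at most $m/25$ coordinates.

**Step 4: composition.** Let $\mathcal A$ consist of the vectors $x$ that vanish on the discarded groups and satisfy

$$\Phi_jx_{\mathcal G_j}=0\ \text{ for all }j,\qquad(\Pi_jx_{\mathcal G_j})_{j\le J}\in\mathcal Y .$$

These conditions are affine. If $x\in\mathcal A$, Step 2 shows that $x_{\mathcal G_j}\ne0$ for a heavy set of indices $j$. None of these blocks is sparse, so (1) gives (a).

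For (b), suppose that $\mu(I)<1/400$. By (1), the set $\{j:|I\cap\mathcal G_j|>m_j/25\}$ is not heavy. Its complement $T$ is therefore heavy. For $j\notin T$, set $x_{\mathcal G_j}=0$. For $j\in T$, solve (2) with right-hand side $y_j^T$ and with $x_{\mathcal G_j}$ vanishing on $I\cap\mathcal G_j$. Extended by zero, this vector lies in $\mathcal A$ and vanishes on $I$. ∎

### 7.4 Proof of Lemma 3

The function will not depend on coordinates with $\tau_i=0$, so we may assume that all $\tau_i>0$.

**Step 1: a lattice.** Let $\lambda=\lambda_{2400L}$, and define

$$a_i=\min\{\tau_i/\lambda,\ \tau_i^2/\lambda^2\},\qquad \ell_i=\lambda\sqrt{a_i/2},\qquad R^2=\sum_i\ell_i^2=1200L\lambda^2 .$$

Since $\ell_i^2\le\tau_i^2/2$, we have $R^2\le\rho^2/2$. Lemma 1(b) and (c) give $R\ge cK_L$.

Apply Lemma 2 with $\mu_i=\ell_i^2/R^2=a_i/(2400L)$. Write $\mathcal A=x^0+\mathcal C$, where $\mathcal C$ is linear, and identify binary vectors with elements of $\{0,1\}^d$. Put

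$$\Delta=\operatorname{diag}(\ell_1,\dots,\ell_d),\qquad\Lambda=\{\Delta k:\ k\in\mathbb Z^d,\ k\bmod2\in\mathcal C\},\qquad b=\Delta x^0 .$$

The lattice $\Lambda$ contains $2\Delta\mathbb Z^d$. Thus $2b\in\Lambda$, and $\operatorname{dist}(z,\Lambda)\le R$ for all $z$. Also, $\Delta x\in b+\Lambda$ for every $x\in\mathcal A$. Every point of $b+\Lambda$ is $\Delta k$ with $k\bmod 2\in\mathcal A$, so Lemma 2(a) gives $\operatorname{dist}(b,\Lambda)^2\ge R^2/400$.

**Step 2: a smooth function that changes sign under $b$.** Define

$$\psi(z)=\sup_y\Big\{\tfrac12\operatorname{dist}(y,\Lambda)^2-\|y-z\|^2\Big\}.$$

This function is $\Lambda$-periodic, and it satisfies $0\le\psi\le R^2/2$, $\psi(0)=0$ and $\psi(b)\ge R^2/800$.

The function $\psi(z)+\|z\|^2$ is a supremum of affine functions, so it is convex. Moreover,

$$\psi(z)-\|z\|^2=\sup_y\Big\{\tfrac12\inf_{x\in\Lambda}\big(\|x\|^2-2x'y\big)-\tfrac12\|y-2z\|^2\Big\}.$$

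The expression in braces is jointly concave in $(y,z)$, so $\psi(z)-\|z\|^2$ is concave.

In particular, $\psi$ is continuous. Convolve it with a smooth probability density supported in a sufficiently small ball about the origin. The result $\tilde\psi$ is smooth and $\Lambda$-periodic, with

$$0\le\tilde\psi\le R^2/2,\qquad\|\nabla^2\tilde\psi\|\le2,\qquad\tilde\psi(b)-\tilde\psi(0)\ge R^2/1000 .$$

Let $G(z)=(\tilde\psi(z+b)-\tilde\psi(z))/R^2$. Then $G(z+\Delta x)=-G(z)$ for every $x\in\mathcal A$, and

$$G(0)\ge\frac1{1000},\qquad|G|\le\frac12,\qquad\|\nabla^2G\|\le\frac4{R^2},\qquad\|\nabla G\|\le\frac2R .$$

The last bound follows from the preceding two, by a central difference with step $R/2$.

**Step 3: the slope.** Let

$$\phi(z)=\sum_i\frac{\ell_i^2}{4\pi^2}\sin\frac{2\pi z_i}{\ell_i},\qquad g=\tfrac12G\phi .$$

We have $|\phi|\le R^2/(4\pi^2)$, $\|\nabla\phi\|\le R/(2\pi)$ and $\|\nabla^2\phi\|\le1$. Therefore $|g|\le\rho^2/2$, and

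$$\|\nabla^2g\|\le\tfrac12\Big(\tfrac12+\tfrac2\pi+\tfrac1{\pi^2}\Big)<1 .$$

Furthermore, $g(0)=0$ and $\|\nabla g(0)\|=G(0)R/(4\pi)$. This proves (a).

Since $\phi$ is invariant under $\Delta\mathbb Z^d$, the function $g$ depends only on the phases $z_i\bmod2\ell_i$, and

$$g(z+\Delta x)=-g(z)\qquad\text{for all }x\in\mathcal A. \tag{3}$$

**Step 4: symmetry.** Fix $\zeta$. The phases of $z=\zeta+\xi$ are independent. Note that $\tau_i^2/(2\ell_i^2)=\max\{1,a_i\}$. By its Fourier series, the density of phase $i$ relative to the uniform law is at least

$$1-2\sum_{k\ge1}e^{-\pi^2k^2\max\{1,a_i\}}\ \ge\ 1-\epsilon_i,\qquad\epsilon_i=3e^{-\pi^2\max\{1,a_i\}} .$$

We can thus generate the phases in two stages. First form a random set $I$ by including each $i$ independently with probability $\epsilon_i$. Then draw the phases independently, uniformly for $i\notin I$ and from the residual law for $i\in I$. The law of $I$ does not depend on $\zeta$.

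Condition on a set $I$ with $\mu(I)<1/400$. By Lemma 2(b), some $x\in\mathcal A$ vanishes on $I$. Translation by $\Delta x$ moves only uniform phases, so it preserves the conditional law of the phase vector. By (3), the conditional law of $g(z)$ is symmetric.

It remains to bound $\epsilon=P(\mu(I)\ge1/400)=P(\sum_{i\in I}a_i\ge6L)$. We have

$$\epsilon_i(e^{a_i}-1)\le\epsilon_ia_ie^{a_i}\le3e^{-(\pi^2-1)}a_i\le a_i/800 .$$

Since $\sum_ia_i=2400L$, Markov's inequality gives

$$\epsilon\le e^{-6L}\prod_i\big(1+\epsilon_i(e^{a_i}-1)\big)\le e^{-6L}e^{3L}=e^{-3L}.$$

This proves (b). ∎

### 7.5 Proof of Lemma 4

The pairs $(v_i,y_i)$ are independent across $i$. Each consists of jointly Gaussian standard normal variables with correlation $\alpha_i$. This gives $\mathbb EQ^2=1$. Together with Lemma 6(a), it also gives $\mathbb E[U_j(v)\mid z]=V_j(y)$.

We next show that, for a scalar standard normal $y$,

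$$\mathbb E[y^2P_k(y)^2]\le\frac3{k+1}. \tag{4}$$

Put $b_j=H_{2j}(0)$. The recurrence in Lemma 6(a) gives $\sqrt{2j+2}\,b_{j+1}=-\sqrt{2j+1}\,b_j$, so $b_j^2$ is decreasing. For $P=\sum_{j=0}^k(k+1-j)b_jH_{2j}$, the same recurrence gives

$$yP=\sum_{j=0}^k\sqrt{2j+1}\,b_jH_{2j+1}.$$

By orthonormality and Chebyshev's sum inequality,

$$\mathbb E[y^2P^2]=\sum_{j=0}^k(2j+1)b_j^2\le(k+1)\sum_{j=0}^kb_j^2,$$

$$\mathbb E[P^2]=\sum_{j=0}^k(k+1-j)^2b_j^2\ge\frac{(k+1)^2}3\sum_{j=0}^kb_j^2 .$$

Dividing proves (4).

For $i\le L$, we have $k_i+1\ge L\tau_i/\sum_{j\le L}\tau_j$. Hence

$$\sum_i\frac{\tau_i^2}{k_i+1}\le\frac1L\Big(\sum_{i\le L}\tau_i\Big)^2+\sum_{i>L}\tau_i^2\le K_L^2 .$$

Using (4) and independence, we conclude that

$$\mathbb E[\|z\|^2Q^2]\le\sum_i\frac{3s_i^2}{k_i+1}\le6K_L^2+3q^2 .$$

Finally, $\sum_ik_i\le L$, so $\deg Q\le2L$. Lemma 6(a) and (b) give

$$\|V_j\|_2\le\sqrt{4L+1}\,\|Q\|_4^2\le\sqrt{4L+1}\;9^L .$$

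Both $V_j$ and $U_j$ have degree at most $4L+1$, and $\alpha_i^{-1}\le\sqrt2$. One more use of Lemma 6(b) yields

$$\|U_j\|_4\le6^{(4L+1)/2}\,\|V_j\|_2\le\sqrt{6(4L+1)}\;324^L\le1944^L\le e^{8L}.$$

∎
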